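\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newcommand{\bm}{\mathbf}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\brho}{\boldsymbol{\rho}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\conv}{\text{\rm\texttt{conv}}\,}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\title{The number of null steps of a descent subgradient method for nonsmooth multiobjective optimization in fixed dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
The descent method of Maleknia and Soleimani-damaneh takes null steps until the least-norm element of its bundle is shorter than a tolerance $\delta$ or yields a common descent direction. We ask how many consecutive null steps can occur for $L$-Lipschitz objectives of $n$ variables. With $\kappa=L/\delta$, the classical bound is $O(\kappa^2)$. We prove that the worst case is of order $\kappa$ for $n=2$, of order $\kappa$ up to logarithmic factors for $n=3$, and at least of order $\kappa^{6/5}$ for $n\geq4$. For large fixed $n$ it is $\kappa^{2-2^{-\Theta(n)}}$. Thus, the quadratic bound is attained in no fixed dimension, and it is attained up to logarithmic factors from dimension $\Theta(\log\log\kappa)$ on. The upper bounds hold for any number of objectives. We also show that a power of $\kappa$ null steps can occur in fixed dimension for two convex polyhedral objectives.

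\section{Introduction}
A descent method for several criteria needs a direction that improves all of them at once. When the criteria are not smooth, finding this direction is an iterative process of its own. This paper concerns the length of that process for the problem
\begin{equation}\label{MOP}
\min\,\,\big(f_1(\bm x),\ldots,f_p(\bm x)\big)\quad\text{s.t.}\quad\bm x\in\R^n,
\end{equation}
where each $f_i$ is $L$-Lipschitz.

Goldstein \cite{Goldstein} obtained descent directions from the least-norm element of the $\varepsilon$-subdifferential. Implementable methods replace this set by a finite bundle of subgradients. If the resulting direction fails a decrease test, a \emph{null step} enlarges the bundle and the least-norm element is recomputed. This loop goes back to Wolfe \cite{Wolfe}. It is used by Mahdavi-Amiri and Yousefpour \cite{MY} for one objective, and by Gebken and Peitz \cite{GP} for problem \eqref{MOP}; see also \cite{Gebken}. Maleknia and Soleimani-damaneh \cite{MS} equipped it with a finitely convergent variant of Mifflin's line search, which supplies one new subgradient for each objective failing the test.

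Let $\delta$ be the stopping tolerance and $\kappa:=L/\delta$. The termination proof in \cite{MS} allows $O(\kappa^2\log\kappa)$ consecutive null steps. The standard estimate for such loops is $O(\kappa^2)$ \cite{Zhang,Davis,KL}, in analogy with the perceptron bound \cite{Novikoff}. Neither estimate involves $n$. On the other hand, the planar run tabulated in \cite{MS} never takes two null steps in a row, and the method keeps every subgradient found at the current point, which should help when $n$ is small. We therefore ask: \emph{what is the largest number $N_n(\kappa)$ of consecutive null steps in $\R^n$?}

The closest work we know is that of Davis et al.\ \cite{Davis}. They reduce the number of inner steps to $O(n\log\kappa)$ by replacing the least-norm direction with a center of gravity, which leaves open what the least-norm direction itself achieves. The loop also resembles the fully corrective Frank--Wolfe method. However, the linear rates in \cite{LJ} require exact linear minimization over a polytope and depend on its geometry, and the low-dimensional lower bound in \cite{Halbey} concerns a method without memory. For the ball-proximal method, a step count that is quadratic in high dimension becomes linear in every fixed dimension \cite{RL}. We have not found a corresponding study of null steps.

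We show that, up to logarithmic factors, the number of null steps is linear in $\kappa$ for $n=2,3$ and for no larger $n$. More precisely, $N_2(\kappa)=\Theta(\kappa)$, $N_4(\kappa)=\Omega(\kappa^{6/5})$, and, for $n\geq3$ and large $\kappa$,
\begin{equation}\label{main}
b^{\,n}\,\kappa^{2-(2/3)^{\lfloor(n-2)/3\rfloor}}\;\leq\;N_n(\kappa)\;\leq\;C_n\,\kappa^{2-2^{3-n}}(\ln\kappa)^{n-1},
\end{equation}
where $b>0$ is an absolute constant. Hence, every fixed dimension saves a power of $\kappa$, but the exponent saved is exponentially small in $n$. The exact exponent for $n\geq4$ is not determined here. The lower bound in \eqref{main} uses a nonconvex objective. A second construction, which exploits the rule of \cite{MS} that every failing objective contributes a subgradient, gives polynomial growth for two convex objectives.

Three ingredients are borrowed. Volume potentials are standard in cutting-plane theory. Cuts that remove separate caps of a sphere appear in the classical bad example for Kelley's method \cite[Section 3.3]{Nesterov}. The locality of the Hilbert curve is also well known \cite{GL}.

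Section \ref{Sec2} recalls the method and its basic identities. The upper bounds are proved in Section \ref{Sec3} and the lower bounds in Section \ref{Sec4}. Convex objectives are treated in Section \ref{Sec5}, and Section \ref{Sec6} contains final comments.

\section{Mathematical preliminaries}\label{Sec2}
We write $\norm{\cdot}$ for the Euclidean norm and the induced matrix norm, and $\sigma_1(M)\geq\sigma_2(M)\geq\cdots$ for the singular values of $M$.

We need the following description of Algorithm 3 in \cite{MS}. Its parameters $0<\beta<c<1$ and $0<\bar t<\varepsilon$ are fixed throughout. At a new point $\bm x$, the bundle $\mathcal S_0$ consists of one Clarke subgradient of each objective. Given $\mathcal S_k$, let $\bxi_k^*$ be the least-norm element of $\conv\mathcal S_k$. The method stops if $\norm{\bxi_k^*}\leq\delta$. Otherwise, it sets $\bm d_k:=-\bxi_k^*/\norm{\bxi_k^*}$ and tests
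\begin{equation}\label{Armijo}
f_i(\bm x+t\bm d_k)-f_i(\bm x)\leq-\beta t\norm{\bxi_k^*}
\end{equation}
for finitely many $t\geq\bar t$, including $\bar t$. If some $t$ works for all $i$, a serious step is taken and the bundle is reset. If not, a null step is taken: for each $i$ violating \eqref{Armijo} at $\bar t$, a line search appends to the bundle a subgradient $\bxi$ of $f_i$, computed within distance $\varepsilon$ of $\bm x$, such that
\begin{equation}\label{FES}
\bxi^T\bm d_k\geq-c\norm{\bxi_k^*}.
\end{equation}
The first candidate of the line search is a subgradient at $\bm x+\bar t\bm d_k$, and it is returned if it satisfies \eqref{FES}. The line search terminates for weakly upper semismooth objectives \cite{MS}, a class containing all smooth and all convex functions.

For $\kappa\geq2$, let $N_n(\kappa)$ be the largest number of consecutive null steps over all $p$, all weakly upper semismooth $L$-Lipschitz objectives on $\R^n$ with $L/\delta\leq\kappa$, and all choices of subgradients. After division by $L$, such steps form a run in the following sense.

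\begin{definition}
A \emph{$\kappa$-run} of length $N$ is a chain $\mathcal S_0\subsetneq\cdots\subsetneq\mathcal S_N$ of nonempty finite subsets of the closed unit ball such that, for $k<N$, we have $\norm{\bxi_k^*}>1/\kappa$ and $\bxi^T\bxi_k^*\leq c\norm{\bxi_k^*}^2$ for all $\bxi\in\mathcal S_{k+1}\setminus\mathcal S_k$.
\end{definition}

For $k<N$, set $\bm w_k:=\bxi_k^*/\norm{\bxi_k^*}^2$ and $\tau_k:=\norm{\bm w_k}^2\in[1,\kappa^2)$. Then $\bm w_k$ is the least-norm solution of the system $\bxi^T\bm w\geq1$, $\bxi\in\mathcal S_k$. It is the only solution that is a nonnegative combination of vectors $\bxi\in\mathcal S_k$ tight at it. Every vector added at step $k$ satisfies $\bxi^T\bm w_k\leq c$. By Carath\'eodory's theorem, we can fix multipliers $\lambda_k(\bxi)\geq0$, supported on at most $n$ tight vectors, with
$$\bm w_k=\sum_{\bxi\in\mathcal S_k}\lambda_k(\bxi)\,\bxi.$$
Let $M_k$ be the $n\times n$ matrix whose columns are the nonzero terms of this sum, padded with zeros. For $k<l<N$,
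\begin{equation}\label{identity}
\sum_{\bxi\in\mathcal S_k}\lambda_k(\bxi)(\bxi^T\bm w_l-1)=\bm w_k^T(\bm w_l-\bm w_k)=\tfrac12\big(\tau_l-\tau_k-\norm{\bm w_l-\bm w_k}^2\big),
\end{equation}
and all terms on the left are nonnegative. Also, $\bxi^T(\bm w_l-\bm w_k)\geq1-c$ for $\bxi$ added at step $k$. Consequently,
\begin{equation}\label{basic}
(1-c)^2\leq\norm{\bm w_l-\bm w_k}^2\leq\tau_l-\tau_k,\qquad\norm{M_k^T(\bm w_l-\bm w_k)}\leq\tfrac12(\tau_l-\tau_k).
\end{equation}
The first part gives the classical bound $N=O(\kappa^2)$.

Finally, the Hilbert curve orders the grid $\{0,\ldots,2^r-1\}^2$ as $\bm h_0,\ldots,\bm h_{4^r-1}$ so that
\begin{equation}\label{Hilbert}
1\leq\norm{\bm h_i-\bm h_j}^2\leq20|i-j|,\quad\text{for all }i\neq j.
\end{equation}
Indeed, if $4^{s-1}<|i-j|\leq4^s$, the two points lie in one square of side $2^s$ or in two such squares with a common side.

\section{Bounding the number of null steps}\label{Sec3}
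In this section, we fix a $\kappa$-run of length $N$ in $\R^n$, $n\geq2$. The constants hidden in $O(\cdot)$ depend only on $n$ and $c$. In each lemma they are at most $n^{O(n)}$ for fixed $c$.

By \eqref{basic}, a large singular value of $M_k$ marks a direction in which later iterates can hardly move. We shall split the run into pieces with more and more such directions, until only one free direction remains.

\begin{definition}
An \emph{interval} $[a,b]$ is a set of consecutive indices in $\{0,\ldots,N-1\}$. Its \emph{span} is $\tau_b-\tau_a$. With $\gamma:=1/(3\sqrt n)$, it has \emph{rank} $j$ if $\sigma_j(M_k)\geq\gamma\sqrt{\tau_k-\tau_a}$ for all $k\in[a,b]$.
\end{definition}

For $a\leq k$, let $\Lambda(a,k)$ be the sum of $\lambda_k(\bxi)$ over $\bxi\in\mathcal S_k\setminus\mathcal S_a$. Write $M_k=M_{\rm old}+M_{\rm new}$, where $M_{\rm old}$ retains the columns coming from $\mathcal S_a$, and let $\brho$ be the sum of the columns of $M_{\rm new}$. Then $\norm{\brho}$ and $\norm{M_{\rm new}}$ are at most $\Lambda(a,k)$. For $\bm v:=\bm w_k-\bm w_a$, all entries of $M_{\rm old}^T\bm v$ are nonpositive. Therefore
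\begin{equation}\label{past}
\brho^T\bm v\geq\bm w_k^T\bm v+\norm{M_{\rm old}^T\bm v},\qquad
\bm w_k^T\bm v=\tfrac12\big(\tau_k-\tau_a+\norm{\bm v}^2\big)\geq\sqrt{\tau_k-\tau_a}\,\norm{\bm v}.
\end{equation}

\subsection{Splitting a run into intervals}
The first lemma says that new subgradients rarely acquire large multipliers.

\begin{lemma}\label{split}
Let $\Lambda>0$. An interval $I$ of span at most $T$ can be partitioned into $O((1+T/\Lambda)\ln\kappa)$ intervals $[a,b]$ of span at most $\Lambda$ such that $\Lambda(a,k)\leq\Lambda$ for all $k\in[a,b]$.
\end{lemma}
\begin{proof}
After cutting $I$ into at most $1+T/\Lambda$ parts, we may assume that its span is at most $\Lambda$. Set $a_0:=\min I$, and let $a_s$ be the first $k>a_{s-1}$ in $I$ with $\Lambda(a_{s-1},k)>\Lambda$, as long as one exists. It suffices to show that there are $O(\ln\kappa)$ such indices.

For $s\geq1$, some $\bxi$ added at a step $j\in[a_{s-1},a_s-1]$ has $\lambda_{a_s}(\bxi)>\Lambda/n$. By \eqref{identity},
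$$\bxi^T\bm w_j\leq c,\qquad1\leq\bxi^T\bm w_l\leq1+n/2\quad\text{for all }l\in I,\ l\geq a_s.$$
Let $K_s$ be the set of points within distance $(1-c)/2$ of $\conv\{\bm w_l:l\in I,\,l\geq a_s\}$. On $K_s$, the values of $\bxi^T\bm w$ lie between $(1+c)/2$ and $(n+3)/2$. The convex set $K_{s-1}$ contains $K_s$ and $\bm w_j$, and hence a point $\bm y$ with $\bxi^T\bm y=c$. For $\theta:=(1-c)/(n+3)$, the set $\bm y+\theta(K_s-\bm y)$ lies in $K_{s-1}$ and in the halfspace $\bxi^T\bm w\leq(1+c)/2$. Thus
$$\operatorname{vol}K_{s-1}\geq(1+\theta^n)\operatorname{vol}K_s.$$
Every $K_s$ contains a ball of radius $(1-c)/2$ and lies in a ball of radius $\kappa+1$, which proves the claim.
\end{proof}

\begin{lemma}\label{ranktwo}
For $T\geq1$, the indices with $\tau_k\in[T,2T)$ can be partitioned into $O(\ln\kappa)$ intervals of rank $2$.
\end{lemma}
\begin{proof}
Apply Lemma \ref{split} with $\Lambda=T/2$. Let $[a,b]$ be one of the pieces and $a<k\leq b$. Set $\theta:=\Lambda(a,k)/\tau_k\leq1/2$ and $\bm u:=\brho-\theta\bm w_k$. Since $\brho^T\bm w_k=\Lambda(a,k)$, the vector $\bm u$ is orthogonal to $\bm w_k$. By \eqref{past}, $\bm u^T\bm v\geq\bm w_k^T\bm v/2$, and so $\norm{\bm u}^2\geq(\tau_k-\tau_a)/4$. Both $\bm u$ and $\bm w_k$ are combinations of the columns of $M_k$ with coefficients in $[-1,1]$. Hence, every unit vector $\bm y$ in their span satisfies
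$$1=\frac{(\bm w_k^T\bm y)^2}{\norm{\bm w_k}^2}+\frac{(\bm u^T\bm y)^2}{\norm{\bm u}^2}\leq\frac{5n\norm{M_k^T\bm y}^2}{\tau_k-\tau_a}.$$
This gives $\sigma_2(M_k)\geq\gamma\sqrt{\tau_k-\tau_a}$.
\end{proof}

\begin{lemma}\label{rankup}
Let $j<n$ and $T\geq1$. An interval of rank $j$ and span at most $T$ can be partitioned into $O(\sqrt T\ln\kappa)$ intervals of rank $j+1$ and span at most $\sqrt T$.
\end{lemma}
\begin{proof}
The first index $a_0$ forms a piece by itself. Group the other indices according to $\tau_k-\tau_{a_0}\in[S,2S)$, where $S=2^i(1-c)^2\leq T$ and $i\geq0$. Apply Lemma \ref{split} to each group with $\Lambda:=\gamma\sqrt S/3$. Summation over $S$ gives $O(\sqrt T\ln\kappa)$ pieces, each of span at most $\sqrt T$.

Let $[a,b]$ be a piece and $a<k\leq b$, and decompose $M_k$ with respect to $a$. We have $\sigma_j(M_k)\geq3\Lambda$ and $\norm{M_{\rm new}}\leq\Lambda$, so $\sigma_j(M_{\rm old})\geq2\Lambda$. Let $E$ be spanned by the first $j$ left singular vectors of $M_{\rm old}$, and let $\Pi$ be the orthogonal projection onto $E$. Then
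$$\norm{M_{\rm old}^T\bm y}\geq2\Lambda\norm{\Pi\bm y},\quad\text{for all }\bm y\in\R^n.$$
Together with \eqref{past}, this yields $\brho^T\Pi\bm v\leq\Lambda\norm{\Pi\bm v}\leq\brho^T\bm v/2$. Thus $\bm v-\Pi\bm v\neq\bm0$, and the unit vector $\bm e$ in this direction satisfies
$$\tfrac12\sqrt{\tau_k-\tau_a}\leq\brho^T\bm e\leq\Lambda.$$
For any unit vector $\bm y=\Pi\bm y+s\bm e$ in $E+\R\bm e$, we obtain
\begin{align*}
\brho^T\bm e&\leq(|s|+\norm{\Pi\bm y})\,\brho^T\bm e\leq|\brho^T\bm y|+2\Lambda\norm{\Pi\bm y}\\
&\leq\sqrt n\,\norm{M_{\rm new}^T\bm y}+\norm{M_{\rm old}^T\bm y}\leq\sqrt{n+1}\,\norm{M_k^T\bm y}.
\end{align*}
As $2\sqrt{n+1}\leq3\sqrt n$, the piece has rank $j+1$.
\end{proof}

\subsection{Counting the steps}
Once only one direction is free, the count becomes linear in the diameter.

\begin{lemma}\label{last}
Let $1\leq T\leq\kappa^2$. An interval $[a,b]$ of rank $n-1$ and span at most $T$ has $O(\sqrt T\ln\kappa)$ elements.
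\end{lemma}
\begin{proof}
Set $s_k:=\sqrt{\tau_k-\tau_a}$. Let $\bm e_k$ be a unit left singular vector of $M_k$ for $\sigma_n(M_k)$. For $a<k<l\leq b$, inequalities \eqref{basic} bound the component of $\bm w_l-\bm w_k$ orthogonal to $\bm e_k$ by
$$\min\Big\{\frac{s_l^2-s_k^2}{2\gamma s_k},\,s_l\Big\}\leq\frac2\gamma(s_l-s_k).$$
Here, the first term is used if $s_l\leq2s_k$, and the second one otherwise.

Choose a vector $\bxi$ added at step $k$ and a coordinate $i=i(k)$ with $|(\bm e_k)_i|\geq1/\sqrt n$. Put $\mu_k:=\bxi^T\bm e_k/(\bm e_k)_i$, so that $|\mu_k|\leq\sqrt n$. Subtracting $\mu_k$ from the $i$-th entry of $\bxi$ gives a vector orthogonal to $\bm e_k$ of norm at most $1+\sqrt n$. With $C:=2(1+\sqrt n)/\gamma$, it follows that
\begin{equation}\label{mu}
1-c\leq\bxi^T(\bm w_l-\bm w_k)\leq\mu_k(\bm w_l-\bm w_k)_i+C(s_l-s_k).
\end{equation}

Divide the indices $k>a$ into $O(\ln\kappa)$ classes, each with a common coordinate $i$ and a number $\mu\in[-\sqrt n,\sqrt n]$, as follows. If $|\mu_k|\leq(1-c)/(2\sqrt T)$, take $\mu=0$. Otherwise, take for $\mu$ the signed power of two with $\mu/\mu_k\in(1/2,1]$. Since $\norm{\bm w_l-\bm w_k}\leq\sqrt T$, in both cases \eqref{mu} implies
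$$(1-c)/2\leq\mu(\bm w_l-\bm w_k)_i+C(s_l-s_k).$$
Sum this over consecutive members $k<l$ of a class. The right-hand side telescopes to at most $(\sqrt n+C)\sqrt T$, so each class has $O(\sqrt T)$ members.
\end{proof}

We can now prove the principal result of this section.

\begin{theorem}\label{upper}
We have $N_2(\kappa)=O(\kappa)$. For $n\geq3$,
$$N_n(\kappa)\leq C_n\,\kappa^{2-2^{3-n}}(\ln\kappa)^{n-1},$$
where $C_n\leq n^{O(n^2)}$ for fixed $c$.
\end{theorem}
\begin{proof}
Let $n\geq3$, and let $T\in[1,\kappa^2]$ be a power of two. Apply Lemma \ref{ranktwo} to the indices with $\tau_k\in[T,2T)$, and then apply Lemma \ref{rankup} $n-3$ times. This gives $O(T^{1-2^{3-n}}(\ln\kappa)^{n-2})$ intervals of rank $n-1$ and span at most $T^{2^{3-n}}$. By Lemma \ref{last}, they contain $O(T^{1-2^{2-n}}(\ln\kappa)^{n-1})$ indices altogether. Summation over $T$ proves the bound. The constant is a product of at most $n$ factors of size $n^{O(n)}$.

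For $n=2$, set $\theta:=(1+c)/2$, and group the indices according to $\norm{\bxi_k^*}\in(\theta r,r]$, where $r=1,\theta,\theta^2,\ldots$. If $k<l$ belong to one group and $\bxi$ is added at step $k$, then
$$\norm{\bm d_k-\bm d_l}\geq\bxi^T(\bm d_k-\bm d_l)\geq\norm{\bxi_l^*}-c\norm{\bxi_k^*}\geq(1-c)r/2.$$
The directions lie on the unit circle, so the group has $O(1/r)$ members. Summing over $r>1/\kappa$ completes the proof.
\end{proof}

\begin{remark}
Each serious step lowers every objective by at least $\beta\bar t\delta$. If some objective starts within $\Delta$ of its infimum, the method therefore stops within $(1+\Delta/(\beta\bar t\delta))(1+N_n(\kappa))$ iterations. For $n\leq3$, the dependence on $\delta$ is $\delta^{-2}$ up to logarithmic factors, in place of $\delta^{-3}$. This counts quadratic subproblems, not the evaluations inside the line search; lower bounds on evaluations for deterministic methods are given in \cite{Kornowski}.
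\end{remark}

\section{Forcing many null steps}\label{Sec4}
We first construct long sequences of projections of the origin onto shrinking polyhedra, and then convert them into objectives. The simplest sequence pushes one halfspace outwards in unit steps. At distance $R$, each step increases the squared norm by about $2R$, whereas \eqref{basic} only demands a constant. We use this surplus to insert a sideways copy of a smaller construction after each push. The sideways direction keeps changing, so that earlier copies do not obstruct later ones.

\subsection{Constructing blocks}
\begin{definition}
Let $R,Q,A\geq1$. Write the points of $\R^{1+m}$ as $(s,\bm y)$, and set $\ell_0(s,\bm y):=s-R$. An \emph{$(R,Q)$-block} of length $N$ and slope $A$ consists of affine functions $\ell_1,\ldots,\ell_N$, called \emph{cuts}, with $\norm{\nabla\ell_k}\leq A$ and $\partial\ell_k/\partial s\geq1/2$, and of \emph{witnesses} $\bm z_k=(s_k,\bm y_k)$, such that for $k=1,\ldots,N$:
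\begin{itemize}
\item[(B1)] $\norm{\bm z_k}\leq R+Q$, and $\ell_j(\bm z_k)\geq0$ for $0\leq j<k$.
\item[(B2)] If $\norm{\bm z}\leq\norm{\bm z_k}$ and $\ell_j(\bm z)\geq0$ for $0\leq j<k$, then $\ell_k(\bm z)\leq-1$.
\item[(B3)] $\ell_k(s,\bm y)\geq0$ whenever $s\geq R+Q$ and $\bm y\in\mathcal Y:=\{\bm0,\bm y_1,\ldots,\bm y_N\}$.
\end{itemize}
\end{definition}

In every dimension, the \emph{trivial block} $\ell_k:=s-R-k$, $\bm z_k:=(R+k-1,\bm0)$ has length $\lfloor Q\rfloor$ and slope $1$. The next lemma provides the sideways directions.

\begin{lemma}\label{directions}
There is an absolute constant $a\in(0,1/4]$ such that, for $d\in\{2,3\}$ and real $P\geq4$, there are unit vectors $\bnu_1,\bnu_2,\ldots\in\R^d$ for which $\Delta_{ij}:=1-\bnu_i^T\bnu_j$ satisfies
$$\Delta_{ij}\leq\frac{|i-j|}{aP}\quad\text{for all }i,j,\qquad\Delta_{ij}\geq aP^{d-4}\quad\text{if }0<|i-j|<P.$$
\end{lemma}
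\begin{proof}
For $d=2$, take $\bnu_i:=(\cos(i/P),\sin(i/P))$. For $d=3$, choose $G=4^r\in[P,4P)$. Extend the sequence in \eqref{Hilbert} by $\bm h_{2G-1-i}:=\bm h_i+(1/2,0)$ for $0\leq i<G$, and then with period $2G$. We have $\norm{\bm h_i-\bm h_j}\leq5\sqrt{|i-j|}$ for all $i,j$, and $\norm{\bm h_i-\bm h_j}\geq1/2$ if $0<|i-j|<2G$. Let $\bnu_i$ be the normalization of $(1,2^{-r}\bm h_i)$. Normalization is bi-Lipschitz on $\{1\}\times[0,1]^2$. Hence, $\Delta_{ij}=\norm{\bnu_i-\bnu_j}^2/2$ is within absolute constant factors of $\norm{\bm h_i-\bm h_j}^2/P$.
\end{proof}

Given $d\in\{2,3\}$ and $R$, define
$$P:=\Big(\frac{a^3R}{128}\Big)^{1/(9-2d)},\quad\alpha:=\sqrt{\frac{aP}{2R}},\quad\omega:=\sqrt{1-\alpha^2},\quad R':=\frac{R\alpha}2,\quad Q':=\frac P2.$$
These choices give
\begin{equation}\label{param}
2R\alpha^2=aP,\qquad R\alpha=8P^{5-d}/a.
\end{equation}
Fix an absolute constant $R_0$ such that $R\geq R_0$ implies $P\geq4$, $\alpha\leq1/4$, $8P\leq R^{1/3}$, and, when $d=3$, also $(R')^{1/3}\leq Q'\leq R'$.

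\begin{lemma}\label{lift}
Let $R\geq R_0$ and $R^{1/3}\leq Q\leq R$. If $\R^{1+m}$ contains an $(R',Q')$-block of length $N$ and slope $A$, then $\R^{1+d+m}$ contains an $(R,Q)$-block of length at least $\lfloor Q/2\rfloor N$ and slope $\sqrt2A$.
\end{lemma}
\begin{proof}
Let $\ell_k$, $(s_k,\bm y_k)$ and $\mathcal Y$ belong to the given block. Write the new points as $(\bm x,\bm y)\in\R^{1+d}\times\R^m$. For $i=1,\ldots,\lfloor Q/2\rfloor$, consider the orthonormal vectors $\bm b_i:=(\omega,-\alpha\bnu_i)$ and $\bm u_i:=(\alpha,\omega\bnu_i)$, and set
$$r_i:=R+Q/4+i,\qquad F_i(\bm x):=\bm b_i^T\bm x-r_i,\qquad G_i(\bm x):=\bm u_i^T\bm x+F_i(\bm x).$$
Put $\bar s:=R'+Q'+1$, which is at most $3R\alpha/4$ by \eqref{param}. For $s\in[R'-1,\bar s]$, let
$$\bm p_i(s):=r_i\bm b_i+s\bm u_i=(r_i\omega+s\alpha,\,-D\bnu_i),\qquad D:=r_i\alpha-s\omega\in[R\alpha/4,\,2R\alpha].$$
The new block consists of the stages $i=1,\ldots,\lfloor Q/2\rfloor$. Stage $i$ has the following cuts and witnesses, in this order:
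$$\begin{array}{ll}
\text{cut}&\text{witness}\\\hline
F_i&(\bm p_{i-1}(\bar s),\bm0),\ \text{or }(R,\bm0,\bm0)\text{ if }i=1\\
G_i-R'&(\bm p_i(R'-1),\bm0)\\
\ell_k(G_i,\bm y),\ k=1,\ldots,N\qquad&(\bm p_i(s_k),\bm y_k)\\
G_i-\bar s&(\bm p_i(R'+Q'),\bm0).
\end{array}$$
We have $\norm{\nabla G_i}=\sqrt2$, and the first partial derivatives of $F_i$ and $G_i$ are $\omega\geq1/2$ and $\alpha+\omega\geq1$. So the conditions on the gradients hold. Say that $(\bm x,\bm y)$ \emph{clears} stage $i$ if $F_i(\bm x)\geq0$, $G_i(\bm x)\geq\bar s$ and $\bm y\in\mathcal Y$. By (B3) for the given block, all cuts of stage $i$ are nonnegative at such a point.

(B1) A direct computation gives, with $D$ belonging to $\bm p_j(s)$,
\begin{equation}\label{FG}
F_i(\bm p_j(s))=j-i-\alpha D\Delta_{ij},\qquad G_i(\bm p_j(s))=s+j-i+(\omega-\alpha)D\Delta_{ij}.
\end{equation}
Let $j>i$. By Lemma \ref{directions} and \eqref{param}, $\alpha D\Delta_{ij}\leq j-i$. Moreover, either $j-i\geq P$, or
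$$(\omega-\alpha)D\Delta_{ij}\geq\tfrac18R\alpha\,aP^{d-4}=P.$$
Since $R'-1+P\geq\bar s$, the points $(\bm p_j(s),\bm y)$ with $\bm y\in\mathcal Y$ clear stage $i$. For $j=i$, we have $F_i=0$ and $G_i=s$. Thus $(\bm p_i(\bar s),\bm0)$ clears stage $i$ too, and the inequalities within a stage follow from (B1) and (B3) for the given block.

The first coordinate of $\bm p_i(s)$ is at least $r_i-2R\alpha^2\geq R$. The squared norm of a witness built from $\bm p_i$ is at most $r_i^2+R^2\alpha^2\leq(r_i+R\alpha^2)^2\leq(R+Q)^2$. In both estimates we used $2R\alpha^2\leq Q/4$.

(B2) Suppose that $F_i(\bm x)\geq0$ and $\norm{(\bm x,\bm y)}^2\leq r_i^2+r^2$, where $0\leq r\leq\bar s<r_i$. With $F:=F_i(\bm x)$ and $U:=\bm u_i^T\bm x$, we have $(r_i+F)^2+U^2+\norm{\bm y}^2\leq r_i^2+r^2$. Hence $U\leq r<r_i$, and
\begin{equation}\label{contract}
\norm{(G_i(\bm x),\bm y)}^2=(U+F)^2+\norm{\bm y}^2\leq U^2+2r_iF+F^2+\norm{\bm y}^2\leq r^2.
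\end{equation}
Take $r=R'-1$, then $r=\norm{(s_k,\bm y_k)}$, and then $r=R'+Q'$. Together with (B2) for the given block, this proves (B2) for all cuts of stage $i$ other than $F_i$.

For the cut $F_{i+1}$, take $r=\bar s$. The earlier cut $G_i\geq\bar s$ forces equality throughout, so $F=0$, $U=\bar s$, $\bm y=\bm0$, and $\bm x=\bm p_i(\bar s)$. Then $F_{i+1}(\bm x)\leq-1$ by \eqref{FG}. For $F_1$, the only point to be tested is $(R,\bm0,\bm0)$, where $F_1=R\omega-r_1\leq-1$.

(B3) Take a witness, and raise its first coordinate to some $s^*\geq R+Q$. The resulting point has $\bm x=(s^*,-D\bnu_j)$ and $\bm y\in\mathcal Y$. The first witness covers the case $D=0$, $\bm y=\bm0$. For every $i$,
$$F_i(\bm x)\geq(R+Q)(1-\alpha^2)-\alpha D-r_i\geq Q/4-4R\alpha^2\geq P.$$
Furthermore, $\bm u_i^T\bm x\geq\alpha s^*-\omega D\geq R'-1$. The last inequality is clear if $D=0$. Otherwise, $\alpha s^*-\omega D$ equals $s\geq R'-1$ when $s^*$ is the first coordinate of $\bm p_j(s)$, and this coordinate has only been increased. Thus $G_i(\bm x)\geq\bar s$, and the point clears every stage.
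\end{proof}

\subsection{Turning a block into an objective}
\begin{lemma}\label{homog}
An $(R,R)$-block in $\R^{n-1}$ of length $N$ and slope $A$ yields a $9AR$-run in $\R^n$ of length $N+1$. This run starts with one vector, and step $k$ adds one vector $\bxi$, which satisfies $\bxi^T\bxi_k^*\leq0$.
\end{lemma}
\begin{proof}
Set $H:=2R$, $\bm g_{-1}:=(1/H,\bm0)$, and $\bm g_k:=((1+\ell_k(\bm0))/H,\nabla\ell_k)$ for $0\leq k\leq N$. Then $\bm g_k^T(H,\bm z)=1+\ell_k(\bm z)$. Let $\bm z_k^*$ be the least-norm point with $\ell_j\geq0$ for $0\leq j<k$; in particular, $\bm z_0^*=\bm0$. By (B1) and (B2), $\norm{\bm z_k^*}\leq2R$ and $\ell_k(\bm z_k^*)\leq-1$.

Write $\bm z_k^*=\sum_{0\leq j<k}\mu_j\nabla\ell_j$, where the $\mu_j\geq0$ are supported on cuts vanishing at $\bm z_k^*$. The first coordinate of this equation gives $\sum_j\mu_j\leq4R\leq H^2$. Since $\sum_j\mu_j\ell_j(\bm0)=-\norm{\bm z_k^*}^2$, we have
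$$(H,\bm z_k^*)=\sum_j\mu_j\bm g_j+\Big(H^2+\norm{\bm z_k^*}^2-\sum_j\mu_j\Big)\bm g_{-1}.$$
This is a nonnegative combination of tight vectors. So $(H,\bm z_k^*)$ is the least-norm solution of $\bm g_j^T\bm w\geq1$, $-1\leq j<k$. Its norm is less than $3R$, and its inner product with $\bm g_k$ is nonpositive.

Finally, $\ell_k$ vanishes somewhere between $\bm z_k^*$ and $(2R,\bm0)$. Hence $|\ell_k(\bm0)|\leq2AR$ and $\norm{\bm g_k}\leq3A$. The vectors $\bm g_k/(3A)$ form the required run.
\end{proof}

\begin{lemma}\label{realize}
Let $\mathcal S_k=\{\bxi_0,\ldots,\bxi_k\}$, $k\leq N$, be a $\kappa$-run with $\bxi_{k+1}^T\bxi_k^*\leq0$ for $k<N$. There is a $3$-Lipschitz function $f\in C^\infty(\R^n)$ such that, for $f_1=\cdots=f_p=f$ and $\delta=1/\kappa$, the method takes at least $N$ consecutive null steps at the origin.
\end{lemma}
\begin{proof}
For $k<l<N$, we have $\norm{\bm d_k-\bm d_l}\geq\bxi_{k+1}^T(\bm d_k-\bm d_l)>1/\kappa$. Set $\bm q_0:=\bm0$, $\bm q_{k+1}:=\bar t\bm d_k$ and $r:=\bar t/(2\kappa)$. Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to $1$ near zero and to $0$ on $[1,\infty)$, with $|\chi'|\leq2$. Define
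$$f(\bm x):=\sum_{k=0}^N\chi\big(\norm{\bm x-\bm q_k}/r\big)\,\bxi_k^T(\bm x-\bm q_k).$$
The open balls of radius $r$ about the $\bm q_k$ are disjoint. So $f$ is $3$-Lipschitz, $f(\bm0)=0$, and $\nabla f(\bm q_k)=\bxi_k$. Projection onto the ball of radius $\bar t$ is nonexpansive. Therefore, the ray $\{t\bm d_k:t\geq\bar t\}$ meets only the ball about $\bm q_{k+1}$, and $f\geq0$ on this ray because $\bxi_{k+1}^T\bm d_k\geq0$. Thus, \eqref{Armijo} fails for every $t\geq\bar t$, and the line search returns its first candidate $\bxi_{k+1}$.
\end{proof}

\begin{theorem}\label{lower}
There is an absolute constant $b>0$ such that, for $n\geq2$ and $\kappa\geq2^{n+4}$,
$$N_n(\kappa)\geq b^{\,n}\kappa^{2-(2/3)^{\lfloor(n-2)/3\rfloor}}.$$
If $n\geq4$, then also $N_n(\kappa)\geq b\,\kappa^{6/5}$. Both bounds hold for every $p$ with smooth objectives.
\end{theorem}
\begin{proof}
We claim that, for a small absolute $b_0>0$, all $j\geq0$, $R\geq1$ and $R^{1/3}\leq Q\leq R$, there is an $(R,Q)$-block in $\R^{1+3j}$ of slope $2^{j/2}$ and length at least
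$$b_0^{\,j+1}\,Q\,R^{1-(2/3)^j}.$$
The trivial block suffices if $j=0$ or $R<R_0$. Otherwise, apply Lemma \ref{lift} with $d=3$ to the $(R',Q')$-block given by induction. Here $Q'$ and $R'$ are absolute multiples of $R^{1/3}$ and $R^{2/3}$, and
$$\tfrac13+\tfrac23\big(1-(2/3)^{j-1}\big)=1-(2/3)^j.$$
This proves the claim. Likewise, Lemma \ref{lift} with $d=2$, applied to a trivial block, gives an $(R,R)$-block in $\R^3$ of slope $\sqrt2$ and length $\Omega(R^{6/5})$.

Now take $j=\lfloor(n-2)/3\rfloor$ and $Q=R=\kappa/(27A)\geq1$, where $A$ is the slope of the block in question. Lemmas \ref{homog} and \ref{realize} give an objective with $L/\delta=\kappa$ and the stated number of null steps. Unused variables can be added freely.
\end{proof}

\begin{corollary}
Let $\kappa$ be large. If $2\leq n\leq\frac12\log_2\ln\kappa$, then $N_n(\kappa)\leq\kappa^2e^{-\sqrt{\ln\kappa}}$. If $n\geq\lceil6\log_2\ln\kappa\rceil+5$, then $N_n(\kappa)\geq\kappa^2/(\ln\kappa)^{O(1)}$.
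\end{corollary}
\begin{proof}
In the first case, Theorem \ref{upper} gains a factor of at least $e^{8\sqrt{\ln\kappa}}$ and loses at most $\exp(O((\ln\ln\kappa)^3))$. In the second case, $N_n$ is nondecreasing in $n$, so we may take the least admissible $n$. Then $(2/3)^{\lfloor(n-2)/3\rfloor}\leq1/\ln\kappa$ and $b^{-n}=(\ln\kappa)^{O(1)}$ in Theorem \ref{lower}.
\end{proof}

\section{Forcing many null steps with two convex objectives}\label{Sec5}
Lemma \ref{realize} prescribes gradients at will, which convexity forbids. Let $f(\bm x)=\max_{\bxi\in K}\bxi^T\bm x$ for a finite set $K$, and let the current point be the origin. If $\bxi^T\bm w_k$ has a unique minimizer over $K$ and the minimum is negative, then $f$ fails \eqref{Armijo} for all $t>0$, and the line search has to return this minimizer. With two objectives, we can still control the run. They take turns: one supplies the subgradients that move $\bm w_k$, while the other supplies steep subgradients that later become redundant.

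\begin{theorem}\label{convex}
There is an absolute constant $\zeta>0$ with the following property. For all large $\kappa$, there are two convex polyhedral objectives on $\R^{322}$, with $L/\delta\leq\kappa$, and initial subgradients at the origin, for which the method takes at least $\kappa^\zeta$ consecutive null steps.
\end{theorem}
\begin{proof}
For $m\geq2$, we produce $2m$ null steps with $L/\delta$ bounded by a fixed power of $m$. Quantities with such a bound are called polynomial.

\emph{The points.} Use \eqref{Hilbert} on the smallest grid with at least $m+4$ points. For $0\leq l\leq m+3$, set $\bm h(l):=\bm h_{\lfloor l/40\rfloor}$ and
$$A_j(l):=\begin{cases}2\norm{\bm h(l)-\bm h(j)}^2-1,&l\equiv j\pmod{40},\\1,&\text{otherwise}.\end{cases}$$
Then $A_j(j)=-1$, $A_j(l)\geq1$ for $l\neq j$, and $A_j(l)\leq l-j-1$ for $l\geq j+2$. Let $\bm g(l)\in\R^{320}$ list the products of the indicators of the $40$ residue classes with the eight functions $1,l,l^2,l^3,l^4,h_1(l),h_2(l),\norm{\bm h(l)}^2$. Let $\bm e$ be the first unit vector of $\R^{322}$, and set
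$$\bm a_l:=(1,M+l,\bm g(l)),\qquad\bm E_j:=\frac{\bm a_j-\norm{\bm a_j}^2\bm e}{M+j}.$$
We have $\bm E_j^T\bm a_l=l-j+\bm g(j)^T(\bm g(l)-\bm g(j))/(M+j)$. Choose a polynomial $M\geq1$ such that the last term is always at most $0.1$ in absolute value.

\emph{The subgradients.} For $0\leq j<m$ and parameters $0<\eta\leq\theta\leq0.01$, there are vectors $\bm W_j,\bm Y_j,\bm Z_j$ of polynomial norm, uniformly in $\eta$ and $\theta$, such that
$$\bm W_j^T\bm a_l=\begin{cases}l-j-2-A_{j+1}(l),&l-j\text{ odd},\\(l-j-2)^2\big(\theta(l-j)^2-\eta\big),&l-j\text{ even},\end{cases}$$
$$\bm Y_j^T\bm a_l=(l-j)^2-\tfrac12,\qquad\bm Z_j^T\bm a_l=(l-j)^2-\eta.$$
Indeed, the right-hand sides are combinations of the entries of $\bm g(l)$. Choose $\theta$, with $1/\theta$ polynomial, so that the even branch is always at most $0.1$ in absolute value. Put $\bm U_0:=\bm E_1$ and $\bm U_j:=\bm E_{j+1}-\bm W_{j-1}$ for $1\leq j<m$. Then $\bm U_j^T\bm a_l$ is within $0.2$ of $l-j-1$ if $l-j$ is odd or $j=0$, and within $0.1$ of $A_j(l)$ otherwise. The following facts result:
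\begin{itemize}
\item[(i)] For $l>j$, the products of $\bm U_j,\bm W_j,\bm Y_j,\bm Z_j$ with $\bm a_l$ are nonnegative. Moreover, $\bm U_j^T\bm a_{j+1}=\bm W_j^T\bm a_{j+2}=0$.
\item[(ii)] $\bm U_j^T\bm a_j\in[-1.2,-0.8]$ and $\bm W_j^T\bm a_j=-4\eta$.
\item[(iii)] For $i>j$, we have $\bm Y_i^T\bm a_j\geq\theta$ and $\bm Z_i^T\bm a_j\geq\theta$. If $i-j$ is also even, then $\bm U_i^T\bm a_j\geq\theta$ and $\bm W_i^T\bm a_j\geq\theta$.
\end{itemize}
Let $\bar a:=\max_l\norm{\bm a_l}$. Choose $\eta$, with $1/\eta$ polynomial, so that $\bar a\sqrt{\eta/\theta}$ times the norm of any of $\bm e,\bm U_j,\bm W_j,\bm Y_j,\bm Z_j$ is less than $\theta$. Define
$$\hat{\bm U}_j:=\bm e+4\bm U_j,\quad\hat{\bm W}_j:=\bm e+\frac2\eta\bm W_j,\quad\hat{\bm Y}_j:=\bm e+\Omega\bm Y_j,\quad\hat{\bm Z}_j:=\bm e+\frac\Omega\eta\bm Z_j,$$
where $\Omega:=4(B+2)$, and $B$ is $\bar a$ times the largest norm of the vectors $\hat{\bm U}_j,\hat{\bm W}_j$.

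Let $K_1$ consist of $\bm e$, the $\hat{\bm U}_j,\hat{\bm W}_j$ with $j$ even, and the $\hat{\bm Y}_j,\hat{\bm Z}_j$ with $j$ odd. Let $K_2$ consist of $\bm e+\bm E_0$ and the remaining vectors with a hat. Take $f_i(\bm x):=\max_{\bxi\in K_i}\bxi^T\bm x$, the initial subgradients $\bm e$ and $\bm e+\bm E_0$, and $\delta:=1/(2\bar a)$. Then $L/\delta$ is polynomial.

\emph{The run.} Suppose that the bundle consists of the two initial vectors and all vectors with a hat and index less than $j$, where $j<m$. We show that two null steps add exactly the four vectors of index $j$.

By (i), $\bm a_j$ satisfies $\bxi^T\bm a_j\geq1$ on the bundle. Also, $\bm a_j=(M+j)\bm E_j+\norm{\bm a_j}^2\bm e$, where $\bm E_0=(\bm e+\bm E_0)-\bm e$, $\bm E_1=\frac14(\hat{\bm U}_0-\bm e)$, and
$$\bm E_j=\tfrac14(\hat{\bm U}_{j-1}-\bm e)+\tfrac\eta2(\hat{\bm W}_{j-2}-\bm e),\quad\text{for }j\geq2.$$
Since $\norm{\bm a_j}^2\geq M+j$, this writes $\bm a_j$ as a nonnegative combination of tight vectors. So $\bm a_j$ is the current least-norm solution.

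In the set $K_i$ containing $\hat{\bm W}_j$, the unique smallest product with $\bm a_j$ is $\hat{\bm W}_j^T\bm a_j=-7$, by (ii) and (iii). In the other set, it is $\hat{\bm Z}_j^T\bm a_j=1-\Omega$, by the choice of $\Omega$. Thus, a null step adds these two vectors.

Let $\bm w$ be the next least-norm solution, and put $s:=\eta/\theta$. We have $\bm W_j^T\bm a_{j+4}\geq60\theta$ and $\bm Z_j^T\bm a_{j+4}=16-\eta$, so $(1-s)\bm a_j+s\bm a_{j+4}$ satisfies all constraints of the new bundle. Therefore $\norm{\bm w}\leq\bar a$ and, as in \eqref{basic},
$$\norm{\bm w-\bm a_j}^2\leq\norm{\bm w}^2-\norm{\bm a_j}^2\leq s\bar a^2.$$
Hence, replacing $\bm a_j$ by $\bm w$ changes the products with $\bm e,\bm U_i,\bm W_i,\bm Y_i,\bm Z_i$ by less than $\theta$. Vectors already in the bundle have product at least $1$ with $\bm w$. By (ii) and (iii), $\hat{\bm U}_j$ is the only vector in its set whose product with $\bm w$ is negative. In the other set, $\hat{\bm Y}_j^T\bm w<2-\Omega/4=-B$, while all remaining products are at least $-B$. So the second null step adds $\hat{\bm U}_j$ and $\hat{\bm Y}_j$. In both steps $\norm{\bxi_k^*}\geq1/\bar a>\delta$, which completes the induction.
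\end{proof}

\begin{remark}
The convergence theory in \cite{MS} assumes a bounded sublevel set. Our examples are only evaluated in a fixed ball, so they can be modified outside it to meet this assumption. In Lemma \ref{realize}, add a smooth, coercive, $1$-Lipschitz function vanishing on a large ball. In Theorem \ref{convex}, replace $f_i$ by $\max\{f_i,L(\norm{\cdot}_\infty-r)\}$ with $r$ large.
\end{remark}

\section{Conclusion}\label{Sec6}
We have studied how the number of variables limits the null steps of the method in \cite{MS}. Up to logarithmic factors, their worst-case number is linear in $L/\delta$ for two or three variables. It is superlinear from four variables on, and its exponent stays below $2$ while approaching $2$ exponentially fast in the dimension. The upper bounds use only condition \eqref{FES} and the retention of the bundle, so they apply to any least-norm method with these two features. Polynomial growth persists for two convex objectives.

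Two questions remain open. The first is the exact exponent for $n\geq4$; for $n=4$, it lies between $6/5$ and $3/2$. The second is the least dimension in which two convex objectives can cause polynomial growth. We have not tried to optimize the dimension or the exponent in Theorem \ref{convex}.

\end{document}
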